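# An exact recession criterion for semicoercive variational hemivariational inequalities with regular loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which behaviour at infinity forces the solvability of a semicoercive variational hemivariational inequality with finite-dimensional kernel, Lipschitz superpotential and regular load. The answer depends on the cone of rigid displacements whose recession energy is negative. All symmetric problems with given recession data are solvable if and only if this cone is not contractible. All problems with these data, symmetric or not, are solvable if and only if its Euler characteristic differs from one. Almost every load is regular when the reaction law has limits at infinity. Every finite homotopy type occurs, so the symmetric criterion is algorithmically undecidable.

**Keywords:** variational hemivariational inequalities, recession function, Landesman–Lazer condition, h-cobordism.

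## 1. Introduction

An unclamped body can move rigidly, and its equilibrium depends on how its supports resist such motions. Nonmonotone supports lead to the semicoercive hemivariational inequalities of Panagiotopoulos [16]. Goeleven and Théra [9] sought necessary and sufficient conditions for their solvability in terms of recession functions. Their sufficient condition, of Landesman–Lazer type [10, 4], asks that the supports outweigh the load along every rigid displacement. Later recession criteria, such as those in [1, 2, 13, 15], also work by ruling out directions of escape.

For nonconvex energies this is far from necessary. We show that directions of escape may be present, and that the exact condition concerns the topology of the set they form.

Let $\Omega$ be a nonempty bounded open subset of a Euclidean space. Let $V$ be a real separable Hilbert space, densely and compactly embedded in $L^2(\Omega)\subset V^*$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $V$, and $|\cdot|_2$ for the norm of $L^2$. Finite-dimensional subspaces of $V$ are identified with their duals. Our assumptions are the following.

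$(\mathcal H_1)$ The form $a(u,v)=\langle Au,v\rangle$ is bilinear and continuous, and $N=\operatorname{Ker}(A+A^*)$ has finite dimension $d\ge1$. For some $c>0$, $a(w,w)\ge c\|w\|^2$ on $N^\perp$.

$(\mathcal H_2)$ $\Phi:V\to(-\infty,+\infty]$ is convex and lower semicontinuous, and $\Phi(0)=0$.

$(\mathcal H_3)$ $j(x,s)$ is measurable in $x\in\Omega$ and $k$-Lipschitz in $s\in\mathbb R$, and $j(\cdot,0)\in L^1(\Omega)$.

These are the assumptions of [9], with $j$ allowed to depend on $x$. Let $j^0$ and $\partial j$ be Clarke's derivative and gradient in $s$. Given $f\in V^*$, Problem $(\mathcal P)$ is to find $u\in\operatorname{Dom}\Phi$ such that
$$a(u,v-u)+\int_\Omega j^0(x,u;v-u)\,dx+\Phi(v)-\Phi(u)\ge\langle f,v-u\rangle,\quad\forall v\in V.$$
The problem is *symmetric* if $a$ is. Put $J(u)=\int_\Omega j(x,u)\,dx$ and
$$J_\infty(z)=\liminf_{t\to+\infty}\frac{J(tz)}t,\qquad \sigma(q)=\Phi_\infty(q)+\sup_{v\in\operatorname{Dom}\Phi}a(v,q)\quad(q\in N),$$
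where $\Phi_\infty(q)=\lim_{t\to+\infty}\Phi(tq)/t$. The function $\sigma$ is sublinear and lower semicontinuous. It equals $\Phi_\infty|_N$ in the symmetric case. Let $I_\pm(x)$ be the convex hull of the cluster values of $\partial j(x,s)$ as $s\to\pm\infty$.

**Definition 1.** (i) The *collapse cone* is
$$\mathcal C=\{q\in N:\ \sigma(q)+J_\infty(q)<\langle f,q\rangle\}.$$

(ii) The load $f$ is *critical* if there are $q\in N\setminus\{0\}$ and $\xi\in L^\infty(\Omega)$ with
$$\xi(x)\in I_\pm(x)\ \text{ a.e. on }\{\pm q>0\},\qquad (f-\xi)|_N\in\partial\sigma(q).$$
Otherwise it is *regular*.

(iii) Two problems on $V$ satisfying $(\mathcal H_1)$–$(\mathcal H_3)$ have the *same recession data* if they have the same $N$, $\sigma$ and $f|_N$, and their superpotentials coincide for $|s|$ larger than some constant.

The cone and the regularity of the load depend only on the recession data. We denote the Euler characteristic by $\chi$. The empty set is not contractible, and $\chi(\emptyset)=0$.

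**Theorem 1.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and let $f$ be regular. Then $\mathcal C$ has the homotopy type of a finite complex, and:*

*(i) all symmetric problems with the recession data of $(\mathcal P)$ are solvable if and only if $\mathcal C$ is not contractible;*

*(ii) all problems with these data are solvable if and only if $\chi(\mathcal C)\ne1$.*

**Theorem 2.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$ and that $I_\pm(x)=\{\beta_\pm(x)\}$ a.e. Then the restrictions $f|_N$ of the critical loads form a set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure, and hence a Lebesgue null set.*

**Theorem 3.** *From any finite simplicial complex $\Delta$ one can compute a symmetric problem whose collapse cone is homotopy equivalent to $\Delta$. It has $j(s)=-|s|/2$, a unilateral constraint, and a regular piecewise constant rational load. Consequently no algorithm decides whether the recession data of such a problem force solvability in the symmetric class.*

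The existence theorem of [9] belongs to the case $\mathcal C=\emptyset$; see Remark 1. Theorem 1 concerns classes of problems: an individual problem with a contractible cone may have a solution, and our counterexamples use nonlocal forms. For laws that oscillate at infinity the critical loads may fill an open set, on which we make no claim.

That topology at infinity can force solutions is a familiar principle. It underlies Nirenberg's degree condition [14], the Conley index [6] and the critical groups at infinity of Bartsch and Li [3]. Section 3 follows this tradition, but keeps the full homotopy type. The converse in Section 2 uses cancellation of critical points, as in Reineck [19], after adding variables, as in stable Morse theory [7]. The main work there is to realize the cancellation by a scalar local law on the given space $V$. To our knowledge, the resulting equivalences are new even for $\Phi=0$ and smooth $j$.

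We now prepare the proofs. Put $T=A+\partial\Phi$, which is maximal monotone, and
$$\mathcal D(u)=\{\xi\in L^\infty:\ \xi(x)\in\partial j(x,u(x))\text{ a.e.}\},$$
$$\Gamma(z)=\{\xi\in L^\infty:\ |\xi|\le k,\ \ \xi(x)\in I_\pm(x)\text{ a.e. on }\{\pm z>0\}\}.$$
These sets are convex, weakly compact in $L^2$ and compact in $V^*$. We have $\int j^0(x,u;v)\,dx=\max_{\xi\in\mathcal D(u)}\langle\xi,v\rangle$. Thus $u$ solves $(\mathcal P)$ exactly when $f-\xi\in Tu$ for some $\xi\in\mathcal D(u)$. Moreover, for a finite-dimensional subspace $E$, the Clarke gradient of $J|_E$ at $z$ lies in $\mathcal D(z)|_E$; see [5, §2.7].

**Lemma 1.** *Let $U_n\subset L^2$ satisfy $\sup_{v\in U_n}|v-z|_2\to0$. Let $t_n\to+\infty$ and $\xi_n\rightharpoonup\xi$ in $L^2$. If $\xi_n\in\operatorname{conv}\mathcal D(U_n)$, then $\xi\in\mathcal D(z)$. If $\xi_n\in\operatorname{conv}\mathcal D(t_nU_n)$, or if $\xi_n\in\Gamma(U_n)$, then $\xi\in\Gamma(z)$. In particular $\Gamma(z)\neq\emptyset$.*

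**Proof.** Given a test function, we can replace a convex combination by one of its terms without decreasing the pairing. By the Hahn–Banach theorem it therefore suffices to treat $U_n=\{z_n\}$, and we may assume $z_n\to z$ a.e. The weak limit $\xi$ lies a.e. between $\liminf\xi_n$ and $\limsup\xi_n$, and both belong to the required interval. □

Fix $\alpha\geq 0$ with $\Phi(u)\ge-\alpha\|u\|-\alpha$ on $V$.

**Lemma 2.** *(i) If $g\in Tu$, then $g\le\sigma$ on $N$.*

*(ii) Let $g_n\in Tu_n$, $g_n\to g$ in $V^*$, $t_n\to+\infty$ and $\|u_n\|=O(t_n)$. Along a subsequence, $u_n/t_n\to q\in N$ and $g|_N\in\partial\sigma(q)$.*

**Proof.** (i) For $q\in N$ we have $\langle g,q\rangle\le a(u,q)+\Phi(u+q)-\Phi(u)\le\sigma(q)$.

(ii) The component $w_n$ of $u_n$ in $N^\perp$ satisfies
$$c\|w_n\|^2\le a(u_n,u_n)\le\langle g_n,u_n\rangle-\Phi(u_n)\le O(t_n).$$
So $u_n/t_n\to q\in N$ along a subsequence. For $v\in\operatorname{Dom}\Phi$,
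$$\langle g_n,u_n-v\rangle\ge a(v,u_n-v)+\Phi(u_n)-\Phi(v).$$
Dividing by $t_n$ gives $\langle g,q\rangle\ge a(v,q)+\Phi_\infty(q)$. Hence $\langle g,q\rangle\ge\sigma(q)$, and (i) completes the proof. □

On a Euclidean space $E$, call a pair $(h,X)$ *admissible* if:

- $h$ is Lipschitz and positively homogeneous;
- $X$ is a smooth vector field on $E\setminus\{0\}$, homogeneous of degree $0$;
- $(\nabla h,X)\ge\gamma$ a.e., for some $\gamma>0$.

The last condition is equivalent to $h$ growing at rate at least $\gamma$ along every orbit of $X$. We write $\deg X$ for the Brouwer degree on the unit ball of a continuous extension of $X$ from the unit sphere.

**Lemma 3.** *Let $(h,X)$ be admissible.*

*(i) The set $\{h<0\}$ has the homotopy type of a finite complex, and $\deg X=1-\chi(\{h<0\})$.*

*(ii) Suppose some Lipschitz function $F\in C^{1,1}_{\rm loc}(E)$ has no critical point and satisfies $(\nabla F,X)\ge\gamma'>0$ outside a ball. Then $\{h<0\}$ is contractible.*

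*(iii) If $\{h<0\}$ is contractible, $\{h>0\}$ is simply connected and $\dim E\ge6$, then there is a smooth such $F$.*

**Proof.** We use an absorption principle. Let $U'\subset U$ be open sets, positively invariant under a semiflow $\phi_t$, such that every orbit in $U$ enters $U'$. A partition of unity gives a continuous $\tau\geq0$ with $\phi_{\tau(z)}(z)\in U'$ on $U$. So the inclusion is a homotopy equivalence. Two open positively invariant sets that absorb each other's orbits are therefore homotopy equivalent, through their union.

Let $\mu$ be a smooth probability density supported in the unit ball. For small $\varepsilon$, the function $\tilde h(z)=\int h(z+\varepsilon\|z\|y)\mu(y)\,dy$ is smooth off $0$, and $(\tilde h,X)$ is admissible. The flows of $\pm X$ show that $\{\pm h>0\}\simeq\{\pm\tilde h>0\}$. We may thus assume $h$ smooth off $0$.

On the unit sphere $\Sigma$, the field $\nabla h$ does not vanish and its radial component is $h$. Hence $0$ is a regular value of $h|_\Sigma$. The sets $\Sigma^\pm=\Sigma\cap\{\pm h\ge0\}$ are compact manifolds with boundary, homotopy equivalent to $\{\pm h>0\}$.

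(i) We have $\deg X=\deg\nabla h$. By Morse's index formula [12], this is $1$ minus the index of the tangential part of $\nabla h$ on the region $\Sigma^-$ where $\nabla h$ points inward. That tangential part points outward along $\partial\Sigma^-$, so its index is $\chi(\Sigma^-)$. For $\dim E=1$ the formula is immediate.

(ii) Choose $b$ so large that $U=\{F<-b\}$ misses the ball. Since $\inf\|\nabla F\|>0$, the set $U$ absorbs all orbits of $-\nabla F$, so it is contractible. Under $-X$, the sets $U$ and $\{h<0\}$ are positively invariant and absorb each other.

(iii) By Alexander duality $\Sigma^+$ is acyclic. Being simply connected, it is contractible. For small $\varepsilon$ put
$$W=\{\|z\|\le1,\ |h(z)|\le\varepsilon\}.$$
This is a star-shaped compact manifold with corners. Its faces $W_\pm=W\cap\{h=\pm\varepsilon\}$ project radially onto $\Sigma\cap\{\pm h\ge\varepsilon\}$, so they are contractible. The lateral face $W\cap\Sigma$ is a product over $[-\varepsilon,\varepsilon]$ by means of $h$.

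The relative h-cobordism theorem [20, §3], [11] states that a compact simply connected h-cobordism of dimension at least six, with a given product structure on its lateral face, has a product structure extending it. By uniqueness of collars, the height function can be taken equal to $h$ near $\partial W$. Let $F$ be this height function on $W$, and $F=h$ elsewhere. □

Put
$$L=\sup\{\|\xi\|_{V^*}:|\xi|\le k\},\qquad M=L+\alpha+\|f\|+1,\qquad \rho=\sigma-f|_N.$$
Then $J_\infty$ is $L$-Lipschitz and $\rho(q)\ge-(\alpha+\|f\|)\|q\|$. For a finite-dimensional subspace $E\supset N$ of $V$, define
$$\rho_E(z)=\min_{q\in N}\{\rho(q)+M\|z-q\|\},\qquad h_E=\rho_E+J_\infty|_E.$$
The function $\rho_E$ is the support function of $K_E=\{g\in E:\|g\|\le M,\ g\le\rho\text{ on }N\}$.

**Lemma 4.** *(i) $\{h_E<0\}\simeq\mathcal C$.*

*(ii) If $f$ is regular, there is a field $X$ such that $(h_E,X)$ is admissible and*
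$$(\lambda,X(z))>2,\quad\forall\lambda\in\Lambda(z):=\partial\rho_E(z)+\Gamma(z)|_E,\ z\ne0.\tag{1}$$
*Moreover, for all sufficiently large $\|z\|$,*
$$(g+\xi|_E,X(z))\ge1\quad\text{if }g\in\partial\rho_E(z),\ \xi\in\mathcal D(z+v),\ |v|_2\le1.\tag{2}$$

**Proof.** (i) Clearly $\mathcal C\subset\{h_E<0\}$. For $h_E(z)<0$, the set of $q\in N$ satisfying
$$\rho(q)+M\|z-q\|+J_\infty(z)<0$$
is nonempty and convex, and the inequality is open in $z$. A partition of unity gives a continuous selection $\pi(z)$. Since $J_\infty$ is $M$-Lipschitz, $\pi(z)\in\mathcal C$ and the segment $[z,\pi(z)]$ lies in $\{h_E<0\}$. If $z\in\mathcal C$, the convexity of $\rho$ shows that this segment lies in $\mathcal C$. So $\pi$ is a homotopy inverse of the inclusion.

(ii) Suppose $0\in\Lambda(z)$ with $z\neq0$, say $g=-\xi|_E\in\partial\rho_E(z)$. Let $q$ realize $\rho_E(z)$. From $(g,z)=\rho(q)+M\|z-q\|$ and $(g,q)\le\rho(q)$ we get $(g,z-q)\ge M\|z-q\|$. As $\|g\|\le L<M$, this forces $z=q$ and $g|_N\in\partial\rho(q)$. Then $f$ is critical, a contradiction.

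The map $\Lambda$ is bounded and homogeneous of degree $0$. By Lemma 1 it has closed graph and nonempty compact convex values. Separation and a smooth partition of unity on the sphere give (1). Lemma 1 and compactness then give (2).

By (2), the function $\rho_E(z)+J(tz)/t$ grows at rate at least $1$ along any fixed compact orbit arc of $X$, once $t$ is large. This inequality passes to the lower limit $h_E$. □

Lemmas 3 and 4 prove the first assertion of Theorem 1.

## 2. Necessity of the topological conditions

**Proposition 1.** *Let $f$ be regular. If $\chi(\mathcal C)=1$, some problem with the recession data of $(\mathcal P)$ has no solution. If $\mathcal C$ is contractible, this problem can be taken symmetric. If $\sigma=0$, its convex functional can be taken to be zero.*

We need two approximation facts. The second is a form of approximation by plane waves.

**Lemma 5.** *(i) Let $S\subset\Omega$ be measurable, $N'\subset L^2(S)$ finite-dimensional and $\kappa\in C_c(\mathbb R)$. Then $\{\kappa\circ q:q\in N'\}$ is relatively compact in $L^2(S)$.*

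*(ii) The gradient of any $\psi\in C_c^\infty(\mathbb R\times\mathbb R^m)$ is a uniform limit of gradients of finite sums $\sum_l\kappa_l(s+\omega_l\cdot\eta)$, with $\kappa_l\in C_c^\infty(\mathbb R)$ and $\omega_l\in\mathbb R^m$.*

**Proof.** (i) We show, by induction on $\dim N'$, that every sequence $(q_n)$ in $N'$ has a subsequence converging a.e. in $[-\infty,+\infty]$. This is clear for bounded sequences. Otherwise we may assume that $|q_n|_2\to\infty$ and $q_n/|q_n|_2\to q\ne0$. Then $q_n\to\pm\infty$ on $\{\pm q>0\}$, and the restriction of $N'$ to $\{q=0\}$ has smaller dimension. Dominated convergence now gives (i).

(ii) After a cut-off that changes $\nabla\psi$ uniformly little, the Fourier transform $\hat\psi(r,\zeta)$ is smooth with compact support in $\{r\ne0\}$. The substitution $\zeta=r\omega$ in the inversion formula gives
$$\psi(s,\eta)=\int\kappa(\omega,s+\omega\cdot\eta)\,d\omega,$$
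where $\kappa$ is a real Schwartz function with compact support in $\omega$. Cut $\kappa$ off in its second variable, again with small error in the gradient.

Each component of the gradient is then an integral $\int b(\omega,s+\omega\cdot\eta)\,d\omega$ with $b\in C_c^\infty$. The variation of the integrand along each coordinate line in $\omega$ is bounded independently of $(s,\eta)$. Hence its Riemann sums converge uniformly. □

**Proof of Proposition 1.** For a convex function $\varphi$ on $N$, put
$$\mathcal L_\varphi(q)=\{p+\xi|_N:\ p\in\partial\varphi(q),\ \xi\in\mathcal D(q+v),\ |v|_2\le1\}.$$
Let $G$ be an $m\times m$ matrix with positive definite symmetric part, and let $\Psi\in C^1(N\times\mathbb R^m)$. We call $(G,\Psi)$ an *obstruction for $\varphi$* if the *residuals*
$$(\lambda,G\eta)+\nabla\Psi(q,\eta),\qquad q\in N,\ \eta\in\mathbb R^m,\ \lambda\in\mathcal L_\varphi(q),$$
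are bounded away from zero. This property survives two operations.

(O1) A uniformly small change of $\nabla\Psi$.

(O2) Multiplication of $\Psi$ by $\theta(\eta/R)$, where $\theta\in C_c^\infty$ equals $1$ on the unit ball and $R$ is large. Here we require $\Psi/(1+|\eta|)$ and $\nabla_\eta\Psi$ to be bounded. The term $G\eta$ then dominates the $\eta$-component for $|\eta|\ge R$.

*Part 1: an obstruction for $\rho_N$ with $\Psi\in C_c^\infty$.* Let $X$ be given by Lemma 4 for $E=N$.

Suppose first that $\mathcal C$ is contractible. For $z=(q,y)\in N\times\mathbb R^5$ put
$$\bar h(z)=h_N(q)+|y|,\qquad Z(z)=\big(\theta(z)X(q),\ y/\|z\|\big).$$
Here $0\le\theta\le1$ is smooth and homogeneous of degree $0$, equals $1$ for $|y|\le\|q\|$, and vanishes for $|y|\ge2\|q\|$. The pair $(\bar h,Z)$ is admissible, and $\{\bar h<0\}$ deformation retracts onto $\{h_N<0\}$.

Removing the codimension five set $\{y=0\}$ from $\{\bar h>0\}$ leaves a space homeomorphic to $N\times S^4\times\mathbb R$. So $\{\bar h>0\}$ is simply connected, and Lemma 3(iii) provides a function $F$.

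Interpolating between $\nabla F$ and $Z$, we obtain a bounded smooth field $Z'$ that equals $Z$ outside a ball and satisfies $\inf(\nabla F,Z')>0$. By (2), the product $((\lambda,y),Z'(z))$ is at least $1$ outside a ball, for all $\lambda\in\mathcal L_{\rho_N}(q)$. Choose $0\le b\in C_c^\infty$ such that this product plus $b(z)$ is at least $1$ everywhere. With $\phi_t$ the flow of $Z'$, set
$$\Psi(z)=\int_0^\tau(1-t/\tau)\,b(\phi_{-t}z)\,dt.$$
Then $\Psi\in C_c^\infty$ and
$$(\nabla\Psi,Z')=b-\frac1\tau\int_0^\tau b\circ\phi_{-t}\,dt.$$
Since $F$ grows at a uniform rate, orbits spend a uniformly bounded time in $\operatorname{supp}b$. For large $\tau$, every residual of $(I,\Psi)$ therefore has product at least $1/2$ with $Z'$.

Suppose now only that $\chi(\mathcal C)=1$. Then $\deg X=0$. By Hopf's theorem, some smooth nowhere vanishing field $X'$ on $N$ equals $X$ outside a ball. By (2) we can choose $\psi_1=bX'$, with $0\le b\in C_c^\infty$, such that
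$$(\lambda+\psi_1(q),X'(q))\ge1,\quad\forall\lambda\in\mathcal L_{\rho_N}(q).$$
Let $\psi_2\in C_c^\infty(N;N)$ be the identity near $\operatorname{supp}\psi_1$. For $\eta=(y_1,y_2)\in N\times N$ put
$$G\eta=(y_1,y_1+y_2),\qquad\Psi=\sum_{i=1}^2\Big((y_i,\psi_i(q))+\tfrac12\|\psi_i(q)\|^2\Big).$$
The $\eta$-components of a residual are $R_1=y_1+\psi_1$ and $R_2=y_1+y_2+\psi_2$. Its $q$-component is
$$\lambda+\psi_1+D\psi_1^*R_1+D\psi_2^*(R_2-R_1).$$
So $(G,\Psi)$ is an obstruction, and (O2) makes $\Psi$ compactly supported.

All later steps preserve the symmetry of $G$, when it holds.

*Part 2: restoring the recession function.* Choose $R$ with $\operatorname{supp}\Psi\subset\{\|q\|<R\}$ and put
$$\varphi(q)=\sup_{p\in\partial\rho(0)}\{(p,q)-R\operatorname{dist}(p,K_N)\}.$$
Then $\varphi\ge\rho_N$, with equality for $\|q\|\le R$, and $\varphi_\infty=\rho$.

Let $p\in\partial\varphi(q)$. If $\|p\|\le M$, then $p\in K_N$ and $(p,q)\ge\varphi(q)\ge\rho_N(q)$, so $p\in\partial\rho_N(q)$. If $\|p\|>M$, then $\|q\|\ge R$, so $\nabla\Psi=0$ and $\|p+\xi|_N\|\ge1$. Hence $(G,\Psi)$ is an obstruction for $\varphi$. From now on all obstructions are for $\varphi$.

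*Part 3: dependence on $q$ through integrals.* Choose $S\subset\Omega$ on which the elements of $N$ are bounded and such that the restriction $N\to L^2(S)$ is injective. Let $Q:L^2(S)\to N$ be the orthogonal projection onto $N|_S$, followed by the inverse of the restriction. Write $\overline\zeta$ for the mean of $\zeta$ on $S$.

Take $\kappa_0\in C_c^\infty(\mathbb R;[0,1])$ with $\kappa_0\circ q=1$ on $S$ for $\|q\|\le R$, and put $\tau(q)=\overline{\kappa_0\circ q}$. If $\|q_n\|\to\infty$ and $q_n/\|q_n\|\to q$, then
$$\limsup\tau(q_n)\le|S\cap\{q=0\}|/|S|<1.$$
So there are $\tau_1<1$ and $R'\ge R$ such that $\tau(q)\le\tau_1$ for $\|q\|\ge R'$.

Take $\kappa_1\in C_c^\infty(\mathbb R)$ with $\kappa_1\circ q=q$ on $S$ for $\|q\|\le R'$. Take $\vartheta\in C_c^\infty((\tau_1,2))$ with $\vartheta(1)=1$. Define
$$\kappa(q)=(\kappa_0\circ q,\kappa_1\circ q)\in L^2(S)^2,\qquad\Psi'(\zeta,y)=\vartheta(\overline{\zeta_0})\,\Psi(Q\zeta_1,y)$$
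for $\zeta=(\zeta_0,\zeta_1)\in L^2(S)^2$. Considering in turn $\|q\|\le R$, $R\le\|q\|\le R'$ and $\|q\|\ge R'$, we find
$$\Psi(q,y)=\tau(q)\,\Psi'(\kappa(q),y)\quad\text{for all }q,y.\tag{3}$$

Fix a large $n$. By Lemma 5(i), there is a finite-dimensional space $Y\subset L^\infty(S)^2$, containing $\mathbb R\times N|_S$, with $\operatorname{dist}(\kappa(q),Y)\le n^{-2}$ for all $q$. Use the variables $(y,\zeta)$ with $\zeta\in Y$, the matrix $G\oplus nI$, and
$$\Psi_1=\tau(q)\Psi'(\zeta,y)-n(\zeta,\kappa(q))_{L^2}+\tfrac n2|\kappa(q)|_2^2.$$
With $\Pi_Y$ the orthogonal projection onto $Y$, a residual has the components
$$\begin{aligned}
R_q&=\lambda+\Psi'\,\nabla\tau+nD\kappa^*(\kappa-\zeta),\\
R_y&=Gy+\tau\nabla_y\Psi',\\
R_\zeta&=\tau\nabla_\zeta\Psi'+n(\zeta-\Pi_Y\kappa).
\end{aligned}$$
Suppose its norm is at most $1/n$. Then $n(\kappa-\zeta)=\tau\nabla_\zeta\Psi'+O(1/n)$, and so $\zeta=\kappa+O(1/n)$. Differentiating (3) gives
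$$(R_q,R_y)=(\lambda,Gy)+\nabla\Psi(q,y)+O(1/n).$$
The constants are independent of $n$ and $Y$, because $D\kappa$, $\nabla\tau$ and the first two derivatives of $\Psi'$ are bounded. For large $n$ this is impossible, so we have a new obstruction.

Rename its matrix $G$ and its variables $\eta\in\mathbb R^m$. After (O2), its potential is a finite sum of terms $\int_Sg(x)\psi(q(x),\eta)\,dx$, with $g\in L^\infty$ and $\psi\in C_c^\infty$. By Lemma 5(ii) and (O1), we obtain an obstruction $(G,\Psi_2)$ with
$$\Psi_2(q,\eta)=\sum_{l=1}^\ell\int_Sg_l(x)\,\kappa_l(q(x)+\omega_l\cdot\eta)\,dx,$$
for new functions $\kappa_l\in C_c^\infty(\mathbb R)$.

*Part 4: a single local law.* Let $4\delta>0$ be a lower bound for the norms of the residuals. Choose $R_*>0$ such that $|G\eta+\nabla_\eta\Psi_2|\ge4\delta$ whenever $|\eta|\ge R_*$.

Fix $0<\varepsilon\le1/\ell$. Choose disjoint sets $S_1,\dots,S_\ell\subset S$, each occupying the proportion $\varepsilon$ of $S$ in every cube of a fine grid. Put
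$$\omega=\sum_l\omega_l1_{S_l},\qquad j_1(x,s)=\varepsilon^{-1}\sum_l1_{S_l}(x)g_l(x)\kappa_l(s),\qquad\Psi_3(q,\eta)=\int_\Omega j_1(x,q+\omega\cdot\eta)\,dx.$$
Since $|\omega|_2^2=\varepsilon|S|\sum|\omega_l|^2$, we can first fix $\varepsilon$ so that
$$R_*|\omega|_2\le\tfrac12,\qquad k|\Omega|^{1/2}|\omega|_2\le\delta.\tag{4}$$
As the mesh tends to zero, $\varepsilon^{-1}1_{S_l}\rightharpoonup1$ in $L^2(S)$. This convergence is uniform on compact sets of test functions. By Lemma 5(i), applied to $N|_S+\mathbb R$ and $\kappa_l'$, we can therefore fix the grid so that
$$\sup\|\nabla\Psi_3-\nabla\Psi_2\|\le\delta.\tag{5}$$

*Part 5: the problem without solution.* Choose $e^n\in V^m$ tending to $\omega$ in $L^2$, with components linearly independent modulo $N$. Write each $u\in V$ uniquely as
$$u=q+e^n\cdot\eta+w,$$
with $q=P_nu\in N$ and $w$ orthogonal to $N$ and to the components of $e^n$. Consider the problem with data
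$$a_n(u,u')=G\eta\cdot\eta'+n(w,w'),\qquad\Phi_n=(\varphi+f|_N)\circ P_n,\qquad j+j_1,\qquad f_n=f\circ P_n.$$
It satisfies $(\mathcal H_1)$–$(\mathcal H_3)$ and has the recession data of $(\mathcal P)$. It is symmetric if $G$ is, and $\Phi_n=0$ if $\sigma=0$.

Suppose it has a solution $u_n=q_n+e^n\cdot\eta_n+w_n$ for every $n$. Then there are $p_n\in\partial\varphi(q_n)$ and $\xi_n\in\mathcal D(u_n)$ such that
$$(p_n,P_nv)+a_n(u_n,v)+\int_\Omega\big(\xi_n+\partial_sj_1(x,u_n)\big)v\,dx=0,\quad\forall v\in V.$$
Taking $v=w_n$ gives $w_n\to0$. Taking $v=e^n_i$ shows that $\eta_n$ is bounded. Hence $|u_n-q_n-\omega\cdot\eta_n|_2\to0$.

Now test with the elements of $N$ and with the $e_i^n$. Since $\partial_sj_1$ is bounded and Lipschitz in $s$, (4) and (5) give, for large $n$,
$$\|(p_n+\xi_n|_N,G\eta_n)+\nabla\Psi_2(q_n,\eta_n)\|\le3\delta.$$
In particular $|\eta_n|<R_*$, so $|u_n-q_n|_2\le1$ by (4), for large $n$. The displayed vector is then a residual of $(G,\Psi_2)$ of norm less than $4\delta$. This is a contradiction. □

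## 3. Sufficiency of the topological conditions

**Proposition 2.** *Let $f$ be regular, and suppose that $(\mathcal P)$ has no solution. Then $\chi(\mathcal C)=1$. If $a$ is symmetric, then $\mathcal C$ is contractible.*

Together with Proposition 1, this proves Theorem 1.

**Proof.** *Part 1: reduction of $T$.* Let $E\supset N$ be finite-dimensional, with orthogonal projection $\Pi$, and let $0<\varepsilon\le1$. On $E$ put
$$H(z)=\max_{\|g\|\le M}\{(g,z)-\tfrac\varepsilon2\|g\|^2\}.$$
Then $\nabla H(z)$ is the projection of $z/\varepsilon$ onto the ball of radius $M$, and
$$(\nabla H(z),z)\ge M\|z\|-M^2.\tag{6}$$
Given $z\in E$, consider the system
$$f+g\in Tu,\qquad g=\nabla H(z-\Pi u).\tag{7}$$
The operator $u\mapsto Tu-f-\nabla H(z-\Pi u)$ is maximal monotone. Write $u=q+w$ with $q\in N$ and $w\in N^\perp$. By (6), the pairing of any value of this operator with $u$ is at least
$$c\|w\|^2-(\alpha+\|f\|)\|u\|-\alpha+M\|q\|-2M\|z\|-M^2\ \ge\ \|u\|-C(1+\|z\|).$$
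So (7) has a solution, and every solution satisfies $\|u\|\le C(1+\|z\|)$.

For solutions associated with $z$ and $z'$, the monotonicity of $T$ and the firm nonexpansiveness of projections give
$$\varepsilon\|g-g'\|^2\le(g-g',z-z').$$
Thus $g=B(z)$ is unique, and $B$ is bounded and Lipschitz. If $a$ is symmetric, $B$ is the gradient of the convex function
$$z\mapsto\min_u\{\tfrac12a(u,u)+\Phi(u)-\langle f,u\rangle+H(z-\Pi u)\}.$$

We claim that
$$\|z_i\|\to\infty,\quad z_i/\|z_i\|\to z,\quad B(z_i)\to g\quad\Longrightarrow\quad g\in\partial\rho_E(z).\tag{8}$$
By Lemma 2, $g\in K_E$, and along a subsequence the corresponding solutions satisfy $u_i/\|z_i\|\to q\in N$ with $(g,q)=\rho(q)$. Inequality (6) gives $(g,z-q)\ge M\|z-q\|$. Adding, we obtain $(g,z)\ge\rho_E(z)$, which proves (8).

*Part 2: a field without zeros.* Take increasing finite-dimensional spaces $E_n\supset N$ with dense union, and let $\Pi_n$ be the orthogonal projections. Let $B_n$ be the map of Part 1 for $\varepsilon=1/n$. Let $J_n$ be a mollification of $J|_{E_n}$ of radius $1/n$. We show that $Y_n=B_n+\nabla J_n$ has no zero for some $n$.

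Suppose on the contrary that $Y_n(z_n)=0$ for all $n$, and let $(u_n,g_n)$ solve (7) for $z_n$. Then $g_n=-\xi_n|_{E_n}$, where $\xi_n$ is a convex combination of elements of sets $\mathcal D(z_n+y)$ with $\|y\|\le1/n$. Since $\|g_n\|\le L<M$, we have $z_n-\Pi_nu_n=g_n/n\to0$.

By compactness of the embedding, $\sup_{\|v\|\le1}|v-\Pi_nv|_2\to0$. Along a subsequence, therefore, $\xi_n\rightharpoonup\xi$ in $L^2$ and $g_n\to-\xi$ in $V^*$.

If $\|u_n\|\to\infty$ along a further subsequence, Lemma 2 gives $u_n/\|u_n\|\to q\in N\setminus\{0\}$ and $(f-\xi)|_N\in\partial\sigma(q)$. Also $z_n/\|u_n\|\to q$, so $\xi\in\Gamma(q)$ by Lemma 1. This contradicts regularity.

Otherwise we may assume $u_n\rightharpoonup u$. Then $f-\xi\in Tu$ by maximal monotonicity. Moreover $z_n\to u$ in $L^2$, so $\xi\in\mathcal D(u)$ by Lemma 1. Thus $u$ solves $(\mathcal P)$, again a contradiction.

*Part 3: conclusion.* Fix $n$ such that $Y_n$ has no zero, and let $X$ be given by Lemma 4 for $E=E_n$. By (8) and Lemma 1, the cluster values of $Y_n$ at infinity in the direction $z$ lie in $\Lambda(z)$. By (1), $(Y_n,X)\ge1$ outside a ball. Hence $\deg X=0$, and Lemmas 3(i) and 4(i) give $\chi(\mathcal C)=1$.

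In the symmetric case $Y_n$ is a bounded, locally Lipschitz gradient. Lemma 3(ii) then shows that $\mathcal C$ is contractible. □

**Remark 1.** This proof uses (2) only for $v=0$. It therefore remains valid, with a weaker regularity assumption, if $\Gamma(z)$ is replaced by the closed convex hull of the weak limits of sequences $\xi_n\in\mathcal D(t_nz_n)$, where $t_n\to+\infty$ and $z_n\to z$ in $V$.

The recession function $\{J^0\}_\infty$ of [9] is a lower bound both for $J_\infty(q)$ and for $\langle\xi,q\rangle$ on this smaller set. The condition $\{J^0\}_\infty+\Phi_\infty>f$ on $N\setminus\{0\}$ thus gives the weaker regularity and $\mathcal C=\emptyset$. This recovers Theorem 1 of [9].

In [9] the necessary conditions are stated on $\operatorname{Ker}A$ and the sufficient ones on $\operatorname{Ker}(A+A^*)$. Under the classical Landesman–Lazer bounds, the function $\sigma$ closes this gap for each individual problem with a regular load.

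**Corollary 1.** *Suppose that $I_\pm(x)=\{\beta_\pm(x)\}$, that $\partial j(x,s)\subset[\beta_-(x),\beta_+(x)]$ for all $s$, and that $f$ is regular. Then $(\mathcal P)$ is solvable if and only if*
$$\langle f,q\rangle\le\sigma(q)+\int_\Omega(\beta_+q^+-\beta_-q^-)\,dx,\quad\forall q\in N.$$

**Proof.** The integral is $J_\infty(q)$, so the condition says that $\mathcal C=\emptyset$. It is sufficient by Proposition 2. It is necessary by Lemma 2(i), applied to $f-\xi\in Tu$. □

**Example.** Consider a free beam resting on a point support:
$$V=H^2(-1,1),\qquad a(u,v)=\int_{-1}^1u''v''\,dx,$$
with $\Phi$ the indicator function of $\{u(0)\ge0\}$. Let $j$ be any law satisfying $(\mathcal H_3)$ with destabilizing limits $\beta_\pm=\mp1$. Assume $\langle f,1\rangle<-2$ and $|\langle f,x\rangle|<1$.

If $q(0)>0$, criticality would require $\langle f,1\rangle=-\int\operatorname{sgn}q$. If $q(0)=0$, it would require $\langle f,q\rangle=-\int|q|$. Both are excluded, so $f$ is regular.

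On the half-plane $\{q(0)\ge0\}$, the concave function $-\int|q|-\langle f,q\rangle$ is positive at $q=1$ and negative at $q=\pm x$. So $\mathcal C$ consists of two disjoint sectors, one for each way of tipping over. An equilibrium exists, although the energy is unbounded below.

## 4. Regular loads and undecidability

The following argument adapts one used for differences of convex functions by Pavlica and Zajíček [17] and by Pokorný and Rataj [18].

**Proof of Theorem 2.** For integers $n\ge k$, $n\geq1$, consider the compact convex subsets of $N$
$$D_0=\{\xi|_N:|\xi|\le n\},\qquad D_1=\{p+\xi|_N:\ p\in\partial\sigma(0),\ \|p\|\le n,\ \beta_--n\le\xi\le\beta_++n\}.$$
For large $n$, the convex hull $D^n$ of $(D_0\times\{0\})\cup(D_1\times\{1\})$ is a convex body in $N\times\mathbb R$.

Let $r=f|_N=p+\xi|_N$ be critical, with $q$ and $\xi$ as in Definition 1 and $p\in\partial\sigma(q)$. Take $n\ge\|p\|+\|\xi\|_\infty+k$, and put $p_0=(n\operatorname{sgn}q)|_N$ and $p_1=p_0+r$. Then $p_i\in D_i$, and $p_i$ maximizes $(\cdot,q)$ on $D_i$, for $i=0,1$.

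The linear function $(p',t)\mapsto(p',q)-t(r,q)$ therefore attains its maximum over $D^n$ at both $(p_0,0)$ and $(p_1,1)$. So $\partial D^n$ contains a segment of direction $(r,1)$.

By the theorem of Ewald, Larman and Rogers [8], the directions of segments in the boundary of a convex body in $\mathbb R^{d+1}$ form a set of $\sigma$-finite $(d-1)$-dimensional measure. Taking the union over $n$ completes the proof. □

**Proof of Theorem 3.** After a barycentric subdivision, a set of vertices spans a simplex of $\Delta$ exactly when its elements are pairwise adjacent. Number the vertices $1,\dots,d$. Let $\mathcal E$ be the set of nonadjacent pairs $i<l$, and let $n_i$ be the number of these pairs containing $i$.

Let $\Omega$ be a union of unit intervals with disjoint closures: one interval $\Omega_i$ for each vertex and one interval $\Omega_{il}$ for each pair in $\mathcal E$. Write $u_i$ and $u_{il}$ for the means of $u$ on them. On $V=H^1(\Omega)$ take the symmetric form given by
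$$a(u,u)=\int_\Omega(u')^2\,dx+\sum_{\mathcal E}(u_{il}-u_i+u_l)^2.$$
It satisfies $(\mathcal H_1)$. Its kernel consists of the functions $q_t$, $t\in\mathbb R^d$, equal to $t_i$ on $\Omega_i$ and to $t_i-t_l$ on $\Omega_{il}$.

Let $\Phi$ be the indicator function of $\{u\ge0\text{ on }\bigcup_i\Omega_i\}$ and let $j(s)=-|s|/2$. Let $f=\frac1{2d}-\frac{1+n_i}2$ on $\Omega_i$, and $f=0$ elsewhere. Then $\sigma$ is the indicator function of the orthant $t\ge0$, and
$$e(t):=J_\infty(q_t)-\langle f,q_t\rangle=\sum_{\mathcal E}\min(t_i,t_l)-\frac1{2d}\sum_it_i\qquad(t\ge0).$$
For a nonempty set $S$ of vertices, $e(1_S)$ is the number of nonadjacent pairs in $S$ minus $|S|/(2d)$. It is never zero, and it is negative exactly when $S$ is a simplex of $\Delta$.

Suppose that $f$ is critical, with witnesses $q_t$ and $\xi$. Let $S$ be the set of indices at which $t$ is maximal. Then $t\pm\varepsilon1_S\ge0$ for small $\varepsilon$, so $\langle f-\xi,q_{1_S}\rangle=0$. Wherever $q_{1_S}$ is nonzero, $q_t$ is nonzero with the same sign. Hence $\langle\xi,q_{1_S}\rangle=J_\infty(q_{1_S})$ and $e(1_S)=0$, which is impossible. So $f$ is regular.

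The function $e$ is linear on each cone spanned by a chain of vectors $1_S$. These cones form the barycentric subdivision of the orthant. Shrinking to zero the coefficients of the generators with $e(1_S)>0$ deforms $\mathcal C$ onto the punctured cone over the barycentric subdivision of $\Delta$. Thus $\mathcal C\simeq\Delta$.

By a theorem of Novikov, no algorithm decides whether a finite simplicial complex is contractible; see [22, §10] and the appendix of [21]. Theorem 1(i) now gives the last assertion. □

**Remark 2.** (i) If $\Delta$ is the disjoint union of a point and a circle, the data of Theorem 3 force solvability for symmetric forms but not for nonsymmetric ones.

(ii) If $\Delta$ is acyclic with nontrivial fundamental group, all symmetric problems with these data are solvable, although the collapse cone has the homology of a point.

(iii) By Tarski's decision procedure, condition (i) of Theorem 1 cannot be replaced by any effectively given system of quantified polynomial inequalities in the data. Hence no Landesman–Lazer condition of that form is exact for the symmetric class.
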